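# Stabilizing Value Iteration with Stale Policies in Nonlinear and Linear-Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value iteration started from the value function $V^0$ of an admissible policy is known to keep the closed-loop cost at most $V^0$ when its policies are applied in order. How far this order can be relaxed is determined here. The iterations are exact, $V^0$ is globally at most $\gamma$ times the state penalty, and the applied policy may be up to $D$ iterations old. The guarantee survives for $D\le 2$ and fails for $D\ge 3$. For Lipschitz nonlinear systems, the worst-case ratio of the cost to $V^0$ is found exactly for every order of application. For $D=3$ it is $\exp(\pi^2\gamma/12+O(\ln\gamma))$, already with two states and one input. For linear-quadratic problems with $n$ states, $m$ inputs and $D=3$, the worst-case ratio grows polynomially in $\gamma$, with an exponent between $\min\{m,\sqrt n\}-2$ and $\min\{m,\sqrt n\}$. For $D\ge3$, $n\ge5$, $m\ge2$ and large $\gamma$, its logarithm is determined up to absolute constants in all four parameters. The same growth estimates hold for the factor by which the level of the estimated region of attraction must be reduced.

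## I. Introduction

Value iteration (VI) is attractive for online optimal control because each of its steps is a single backup. The plant, however, is driven by policies that are still changing. Heydari [1] showed that this is safe if VI starts from the value function $V^0$ of an admissible policy and the $k$th policy is applied at time $k$. The closed-loop cost is then at most $V^0(x_0)$, and a trajectory starting in a sublevel set of $V^0$ stays in the corresponding sublevel set of the optimal value function [1, Theorems 3 and 5 and their proofs].

This analysis ties the clock of the learner to that of the plant. If the policies reach the actuator with varying latency, or are read from replicas updated at different times, an older policy can follow a newer one. The iterates of dynamic programming tolerate outdated information well [2], but this says nothing about a plant operated during learning.

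The available closed-loop results do not cover this situation. In [3] the policies may be held for arbitrary numbers of steps, but they keep their order. The recent guarantees of [4] concern the policy obtained when VI stops. Related results exist in model predictive control, since the $i$th policy is a predictive controller with horizon $i+1$ and terminal cost $V^0$. The standard shifting argument permits the horizon to drop by one per step, as in [5]. Other changes are handled through additional online conditions [6], and time-varying terminal penalties through a monotonicity condition [7]. These are sufficient conditions. We know of no earlier result giving the worst-case loss caused by stale policies.

The first contribution of this study is the exact loss for nonlinear systems, under the assumption that $V^0$ is globally at most $\gamma$ times the state penalty. The cost guarantee of [1] holds for a given order of application if and only if the policy index never falls by two or more. Hence policies up to two iterations old are harmless. If they may be three iterations old, the worst-case cost is exponential in $\gamma$.

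The main contribution concerns linear-quadratic (LQ) problems, where the loss is governed by the *square root* of the state dimension. With policies up to three iterations old, a loss of order $\gamma^G$ requires at least $G(G+1)$ states and $G$ inputs. For every positive integer $G$, it does occur with three more states and one more input. With policies up to $D\ge3$ iterations old, $n\ge5$ states, $m\ge2$ inputs and large $\gamma$, the logarithm of the worst-case loss has the order

$$D\ln\gamma+\ell\ln(1+\gamma/\ell),\qquad \ell=\min\{mD,\sqrt{nD}\}.$$

The upper bounds rest on a determinant inequality for the Riccati recursion. Roughly, it says that a large change at iteration $i$ uses up $i+1$ state dimensions.

Section II states the problem, and Section III introduces VI with stale policies. Nonlinear systems are analyzed in Section IV and LQ problems in Section V. Section VI concludes.

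## II. Problem Formulation

Consider the system

$$x_{k+1}=f(x_k,u_k),\qquad k\in\mathbb N=\{0,1,\dots\},$$

where $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is Lipschitz and $f(0,0)=0$. The cost is

$$J=\sum_{k=0}^\infty U(x_k,u_k),\qquad U(x,u)=Q(x)+u^TRu .$$

Here $Q$ is continuous, positive definite and radially unbounded, and $R$ is a positive definite matrix. The optimal value function is $V^*$. The Euclidean norm and its induced matrix norm are written $|\cdot|$, and inequalities between symmetric matrices refer to the semidefinite order.

**Assumption 1.** A Lipschitz initial policy $h^{-1}$ with $h^{-1}(0)=0$ is given. For a constant $\gamma>1$, its value function satisfies $V^0(x)\le\gamma Q(x)$ for all $x\in\mathbb R^n$.

Such a policy is admissible in the sense of [1], and $\gamma$ is the constant used in [1, Theorems 7 and 8]. The inequality is imposed globally, so none of the losses found below is caused by leaving a training domain. Throughout,

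$$q:=1-1/\gamma,\qquad \phi(t):=-\ln(1-q^t)\quad(t>0).$$

## III. Value Iteration with Stale Policies

Stabilizing VI starts from $V^0$ and computes

$$V^{i+1}(x)=\min_{u}\big(U(x,u)+V^i(f(x,u))\big). \tag{1}$$

The policy $h^i$ selects any minimizer in (1). The iterates are continuous [1], so the minimum is attained. Monotonicity of the backup gives

$$Q\le V^*\le V^{i+1}\le V^i\le\gamma Q. \tag{2}$$

**Definition 1.** A *schedule* is a sequence $\mathbf i=(i_k)_{k\in\mathbb N}$ in $\mathbb N$, under which $u_k=h^{i_k}(x_k)$. It is *$D$-stale* if $k-D\le i_k\le k$ for all $k$. A time $k\ge1$ is a *rollback* if $i_k\le i_{k-1}-2$.

**Definition 2.** Let $C(\gamma,\mathbf i)$ be the supremum of $J/V^0(x_0)$ under the schedule $\mathbf i$, over all problems satisfying Assumption 1, all choices of minimizers and all $x_0\ne0$. Let $C(\gamma,D)$ be its supremum over the $D$-stale schedules. Define $E(\gamma,D)$ in the same way, with $\sup_kV^*(x_k)$ in place of $J$.

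Since $V^*(x_k)$ is at most the cost incurred from time $k$ on, one has $E\le C$. The number $E$ is the smallest factor for which trajectories from $\{V^0\le\rho/E\}$ always stay in $\{V^*\le\rho\}$. It therefore measures the correction needed in the region of attraction estimate of [1, Theorem 5]. For $D=0$, the results of [1] give $E\le C\le1$.

The first lemma is a form of the convergence estimate of Lincoln and Rantzer [8].

**Lemma 1.** For all $i,j\in\mathbb N$, one has $V^i\le e^{\phi(i+1)}V^j$.

*Proof:* By (2), it suffices to show $V^*\ge\lambda_iV^i$ for $\lambda_i=1-q^{i+1}$. The case $i=0$ follows from (2). If the claim holds for $i$, then for every $u$,

$$U(x,u)+V^*(f(x,u))\ge(1-\lambda_i)Q(x)+\lambda_iV^{i+1}(x)\ge\Big(\frac{1-\lambda_i}{\gamma}+\lambda_i\Big)V^{i+1}(x).$$

The last coefficient is $\lambda_{i+1}$. Taking the infimum over $u$ completes the induction. ∎

Some estimates of $\phi$ will be needed. This function is decreasing, $\phi(1)=\ln\gamma$, and $q^{-t}\ge1+t/\gamma$ gives $\phi(t)\le\ln(1+\gamma/t)$. Moreover, $\int_0^\infty\phi=\pi^2/(6\ln(1/q))$ and $\gamma-1\le1/\ln(1/q)\le\gamma$. Comparing sums with integrals shows that $\Phi:=\sum_{j\ge1}\phi(j)$ is at most $\pi^2\gamma/6$ and that

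$$\Phi=\pi^2\gamma/6+O(\ln\gamma)\qquad(\gamma\ge2). \tag{3}$$

For every integer $T\ge1$,

$$\sum_{j=1}^T\phi(j)\le3T\ln(1+\gamma/T). \tag{4}$$

For $T\le\gamma$, this follows from $\prod_{j\le T}(1+\gamma/j)\le(T+\gamma)^T/T!\le(e(1+\gamma/T))^T$. For $T>\gamma$, the right side of (4) is at least $3\gamma\ln2>\Phi$.

## IV. Analysis of Nonlinear Problems

For a given schedule, let $\mu_k=e^{\phi(i_k+2)}$ if $k$ is a rollback and $\mu_k=1$ otherwise. Put $\Pi_k=\mu_1\cdots\mu_k$ and $\Pi_0=1$. By (2) and Lemma 1,

$$V^{i_{k+1}+1}\le\mu_{k+1}V^{i_k}. \tag{5}$$

The next lemma shows that all these factors can accumulate along one trajectory. Realizing worst-case inequalities by chains of states is in the spirit of Grüne's analysis of predictive control [9].

**Lemma 2.** Fix a schedule, $K\in\mathbb N$ and $\tau\in(0,1)$. There is a problem satisfying Assumption 1, with $n=2$, $m=1$, $U=|x|^2+u^2$ and $h^{-1}=0$, and a state $x_0\neq0$ such that, for every choice of minimizers,

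$$Q(x_k)\ge\gamma^{-1}(\tau q)^k\,\Pi_k\,V^0(x_0),\qquad 0\le k\le K.$$

*Proof:* A finite graph is constructed first and then embedded in the plane. Each node has a default edge with gain $q$ and possibly a second edge. The nodes are as follows.

- The sink $\mathsf o$ has only its default edge, which leads to itself.
- For $1\le l\le\max_{k\le K}i_k$, the node $\mathsf d_l$ has only its default edge, which leads to $\mathsf d_{l-1}$. Both edges of $\mathsf d_0$ lead to $\mathsf o$, and the second has gain zero.
- For $0\le k\le K$, the default edge of $\mathsf a_k$ leads to $\mathsf d_{i_k}$ if $k$ is a rollback, and to $\mathsf o$ otherwise. For $k<K$, the second edge leads to $\mathsf a_{k+1}$ with gain $\tau q\mu_{k+1}$.

Set $\omega^0\equiv\gamma$. Let $\omega^{i+1}(\mathsf n)$ be the minimum of $1+\chi\,\omega^i(\mathsf n')$ over the edges $\mathsf n\to\mathsf n'$, where $\chi$ is the gain of the edge. Since $1+q\gamma=\gamma$, induction gives $\omega^i\le\gamma$, $\omega^i(\mathsf o)=\gamma$ and

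$$\omega^i(\mathsf d_l)=\gamma\quad(i\le l),\qquad \omega^i(\mathsf d_l)=\gamma(1-q^{l+1})\quad(i>l).$$

Hence, at index $i_k$, the default edge of $\mathsf a_k$ has value $\gamma$. Also, $\omega^{i_k}(\mathsf a_{k+1})\le\gamma/\mu_{k+1}$. This is immediate unless $k+1$ is a rollback. In that case $i_k-1>i_{k+1}$, and the default edge of $\mathsf a_{k+1}$ gives the bound. The second edge of $\mathsf a_k$ therefore yields

$$\omega^{i_k+1}(\mathsf a_k)\le1+\tau q\gamma<\gamma,\qquad k<K. \tag{6}$$

Now assign distinct unit vectors $e_{\mathsf n}\in\mathbb R^2$ to the nodes. Choose $\varepsilon>0$ and a radius whose square exceeds $\gamma$ and all gains. For a node with default edge $\mathsf n\to\mathsf n'$, let $\Gamma_{\mathsf n}:\mathbb R\to\mathbb R^2$ be a Lipschitz curve equal to $\sqrt q\,e_{\mathsf n'}$ on $(-\infty,0]$. If there is no second edge, the curve is constant. Suppose the second edge leads to $\mathsf n''$ with gain $\chi$. Then on $[0,\varepsilon]$ the curve moves radially out to the circle of the chosen radius, along that circle, and radially in to $\sqrt\chi\,e_{\mathsf n''}$, where it stays.

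Take a Lipschitz partition of unity $(\varphi_{\mathsf n})$ on the unit circle with $\varphi_{\mathsf n}(e_{\mathsf n})=1$, and define

$$f(x,u)=|x|\sum_{\mathsf n}\varphi_{\mathsf n}(x/|x|)\,\Gamma_{\mathsf n}(u/|x|),\qquad f(0,u)=0 .$$

This map is globally Lipschitz, because $\Gamma_{\mathsf n}(t)$, $\Gamma_{\mathsf n}'(t)$ and $t\Gamma_{\mathsf n}'(t)$ are bounded. One has $|f(x,0)|^2\le q|x|^2$, and on the marked rays the zero control follows the default edges. Thus $V^0\le\gamma Q$, with equality on those rays. Every $V^i$ is positively homogeneous of degree two, and induction gives

$$\omega^i(\mathsf n)\le V^i(e_{\mathsf n})\le(1+\varepsilon^2)\,\omega^i(\mathsf n). \tag{7}$$

For the upper bound, use $u=0$ or $u=\varepsilon$. For the lower bound, a successor on the circle has value above $\gamma$, and a successor on a radial segment costs at least as much as the corresponding edge.

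By (6) and (7), a small $\varepsilon$ ensures $V^{i_k+1}(e_{\mathsf a_k})<\gamma$ for all $k<K$. At index $i_k$, controls leading from $e_{\mathsf a_k}$ to the first radial segment or to the circle cost at least $\gamma$. Every minimizer therefore leads to the ray of $\mathsf a_{k+1}$ and multiplies the squared norm by at least $\tau q\mu_{k+1}$. The choice $x_0=e_{\mathsf a_0}$ proves the lemma. ∎

**Theorem 1.** For every $\gamma>1$ and every schedule,

$$C(\gamma,\mathbf i)=\frac1\gamma\sum_{k=0}^\infty q^k\,\Pi_k\in[1,\infty]. \tag{8}$$

The supremum is unchanged if only problems with $n=2$ and $m=1$ are allowed. It equals one if and only if the schedule has no rollback.

*Proof:* Lemma 2 gives the lower bound as $\tau\to1$ and $K\to\infty$.

For the upper bound, assume that the series is finite and put $c_k=\gamma^{-1}\sum_{j\ge k}q^{j-k}\Pi_j/\Pi_k$. Then $c_k\ge1$ and $c_k=1/\gamma+q\mu_{k+1}c_{k+1}$. Write $U_k=U(x_k,u_k)$ and $W_k=V^{i_k+1}(x_k)$. By (1) and (5),

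$$U_k+c_{k+1}W_{k+1}\le U_k+c_{k+1}\mu_{k+1}(W_k-U_k).$$

The right side is nonincreasing in $U_k$, and $U_k\ge W_k/\gamma$ by (2). It is therefore at most $c_kW_k$. Summation gives $J\le c_0W_0\le c_0V^0(x_0)$. The last claim follows from $\sum_kq^k=\gamma$. ∎

A constant delay of any length is thus harmless. A rollback occurs exactly when the age $k-i_k$ of the applied policy jumps by three or more. This leads to the following threshold.

**Theorem 2.** For $D\le2$, one has $C(\gamma,D)=1$. For $D=3$,

$$C(\gamma,3)=1-q+q\prod_{l=2}^\infty\frac1{1-q^{2l}}. \tag{9}$$

For $D\ge3$, $\gamma\ge2$ and $s=\lfloor D/3\rfloor$, both $\ln C(\gamma,D)$ and $\ln E(\gamma,D)$ equal

$$\frac{\pi^2}{6}\,\frac{s}{s+1}\,\gamma+O(D\ln\gamma),$$

with an absolute implied constant.

*Proof:* No rollback is possible for $D\le2$.

For $D=3$, a rollback at $k$ requires $i_{k-1}=k-1$ and $i_k=k-3$. Thus $k\ge3$, and two rollbacks cannot be adjacent. The $l$th rollback occurs no earlier than time $2l+1$, and its factor is at most $(1-q^{2l})^{-1}$. Rollbacks at $3,5,7,\dots$ are feasible and maximize all the $\Pi_k$ simultaneously. With $F_L=\prod_{l=1}^L(1-q^{2l})^{-1}$, formula (8) becomes

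$$(1-q)\Big(1+(q+q^2)\sum_{L\ge0}q^{2L}F_L\Big).$$

Since $q^{2L}F_L=F_L-F_{L-1}$ for $L\ge1$, this equals (9).

For general $D$, any $s+1$ consecutive times contain at most $s$ rollbacks. Also, $\ln\mu_k\le\psi_k:=\phi(\max\{1,k-D\})$, and $\psi_k$ is nonincreasing. Grouping the times into blocks of length $s+1$ gives

$$\ln C(\gamma,\mathbf i)\le\sum_{k\ge1}\ln\mu_k\le s\psi_1+\frac{s}{s+1}\sum_{k\ge1}\psi_k\le\frac{s}{s+1}\Phi+2D\ln\gamma .$$

For the converse, take $i_k=k$ for $k\le D$, and $i_k=k-3\big((k-D)\bmod(s+1)\big)$ afterwards. Every $k>D$ is a rollback, with $\ln\mu_k\ge\phi(k)$, unless $s+1$ divides $k-D$. The sum of $\phi(k)$ over these exceptional times is at most $\Phi/(s+1)$.

Let $K=\lceil\gamma\ln\gamma\rceil$. Then $q^K\le1/\gamma$, so $\sum_{k>K}\phi(k)\le\sum_{k>K}2q^k\le2$. Hence

$$\ln\Pi_K\ge\frac{s}{s+1}\Phi-D\ln\gamma-2 .$$

Lemma 2 gives $E\ge q^K\Pi_K/\gamma$, and $K\ln(1/q)=O(\ln\gamma)$. The claim now follows from (3) and $E\le C$. ∎

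For every finite $D$ the cost is finite, so the state still converges to the origin. The transient, however, can be large at moderate $\gamma$. The ratio (9) is about $76$ for $\gamma=10$ and exceeds $10^5$ for $\gamma=20$.

## V. Analysis of Linear-Quadratic Problems

Now let $f(x,u)=Ax+Bu$ and $U(x,u)=x^TQx+u^TRu$, with positive definite matrices $Q$ and $R$ and a linear initial policy. Then $V^i(x)=x^TP_ix$, and Assumption 1 reads $P_0\le\gamma Q$. Let $C_{n,m}(\gamma,D)$ and $E_{n,m}(\gamma,D)$ be the quantities of Definition 2, restricted to such problems with at most $n$ states and $m$ inputs.

With $S_i=R+B^TP_iB$, completing the square gives

$$U(x,u)+V^i(Ax+Bu)=V^{i+1}(x)+(u-h^i(x))^TS_i(u-h^i(x)). \tag{10}$$

In Section IV, a rollback was charged the ratio of two value functions. Here it is enough to charge the change in $S_i$, that is, the change in the input directions.

**Lemma 3.** If $i\le j$ and $S_i\le\sigma S_j$, then for all $x$,

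$$U(x,h^j(x))+V^i(Ax+Bh^j(x))\le\sigma V^{i+1}(x).$$

*Proof:* Necessarily $\sigma\ge1$, and by a limit argument one may assume $\sigma>1$. Put $d=h^i(x)-h^j(x)$. The left side of (10) is at least as large for $i$ as for $j$. Evaluating both at $u=h^i(x)+td$ gives

$$V^{i+1}(x)-V^{j+1}(x)\ge(1+t)^2d^TS_jd-t^2d^TS_id\ge\Big(\frac{(1+t)^2}{\sigma}-t^2\Big)d^TS_id .$$

The choice $t=1/(\sigma-1)$ yields $d^TS_id\le(\sigma-1)V^{i+1}(x)$. Now apply (10) with $u=h^j(x)$. ∎

The changes in $S_i$ are measured by

$$\beta_l:=\ln\det S_l-\ln\det S_{l+1}\ge0 .$$

Log-determinant potentials are familiar from least-squares estimation [10]. The essential feature of the next lemma is the growing weight in its second inequality.

**Lemma 4.** For every $T\in\mathbb N$,

$$\sum_{l\ge T}\beta_l\le m\,\phi(T+1),\qquad \sum_{l\ge T}(l-T+1)\,\beta_l\le n\,\phi(T+1).$$

*Proof:* Lemma 1 gives $P_T\le e^{\phi(T+1)}P_j$, and hence $S_T\le e^{\phi(T+1)}S_j$, for all $j$. This proves the first inequality. It also shows that the numbers $\delta_l:=\ln\det P_l-\ln\det P_{l+1}\ge0$ satisfy $\sum_{l\ge T}\delta_l\le n\phi(T+1)$.

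Consider the matrix $\operatorname{diag}(Q,R)+[A\;B]^TP_l[A\;B]$. The Schur complement of its block $S_l$ is $P_{l+1}$. Its determinant can also be computed by Sylvester's identity. With $\Sigma=AQ^{-1}A^T+BR^{-1}B^T$, the two computations give

$$\det S_l\,\det P_{l+1}=\det Q\,\det R\,\det P_l\,\det(P_l^{-1}+\Sigma).$$

Since $P_l^{-1}$ is nondecreasing in $l$, so is $\ln\det S_l-\delta_l$. In other words,

$$\beta_l\le\delta_l-\delta_{l+1}.$$

Therefore $\sum_{l\ge j}\beta_l\le\delta_j$. Summing over $j\ge T$ proves the second inequality. ∎

**Theorem 3.** Let $\gamma>1$, and let $\nu<\sqrt n$ be the positive root of $\nu(\nu+1)=n$. Then

$$C_{n,m}(\gamma,3)\le\gamma^{\min\{m,\nu\}}. \tag{11}$$

For every $D\ge3$, with $\ell=\min\{mD,\sqrt{nD}\}$,

$$\ln C_{n,m}(\gamma,D)\le D\ln\gamma+13\,\ell\ln(1+\gamma/\ell). \tag{12}$$

*Proof:* Given a $D$-stale schedule, define the reference indices $j_k=\min_{t\ge k}(i_t+t-k)$. They satisfy

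$$\max\{0,k-D\}\le j_k\le i_k,\qquad j_k\le j_{k+1}+1 .$$

Let $W_k=V^{j_k+1}(x_k)$, and let $\sigma_k\ge1$ be the largest eigenvalue of $S_{i_k}^{-1}S_{j_k}$. By (2) and Lemma 3,

$$U_k+W_{k+1}\le U_k+V^{j_k}(x_{k+1})\le\sigma_kW_k .$$

Thus $\sum_{t<k}U_t+W_k$ grows by at most the factor $\sigma_k$ at step $k$, and $J\le V^0(x_0)\prod_k\sigma_k$. All eigenvalues of $S_{i_k}^{-1}S_{j_k}$ are at least one. Together with Lemma 1, this gives

$$\ln\sigma_k\le\min\Big\{\phi(j_k+1),\ \sum_{l=j_k}^{i_k-1}\beta_l\Big\}. \tag{13}$$

Let $D=3$. Terms with $t\ge k+2$ in the definition of $j_k$ exceed $k$. Hence $j_k<i_k$ only if $k+1$ is a rollback, and then $i_k=k$ and $j_k=k-1$. The $g$th such time $k_g$ is at least $2g$. Put $t_g=\ln\sigma_{k_g}/\ln\gamma\in[0,1]$. By (13) and Lemma 4 with $T=0$,

$$\sum_gt_g\le m,\qquad \sum_g2g\,t_g\le n .$$

The partial sums $\tau_g=t_1+\dots+t_g\le g$ satisfy

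$$\tau_g(\tau_g+1)-\tau_{g-1}(\tau_{g-1}+1)=t_g(\tau_g+\tau_{g-1}+1)\le2g\,t_g .$$

Therefore $\tau_g\le\nu$ for every $g$, which proves (11).

For general $D$, let $T=\lceil\ell\rceil\le2\ell$. The first bound in (13), together with (4), gives

$$\sum_{k<D+2T}\ln\sigma_k\le D\ln\gamma+\sum_{j=1}^{2T}\phi(j)\le D\ln\gamma+12\,\ell\ln(1+\gamma/\ell).$$

For $k\ge D+2T$, the second bound in (13) involves only indices $l\ge2T$. Each of them appears for at most $D$ values of $k$. By Lemma 4, these times contribute at most

$$D\min\{m,n/T\}\,\phi(T+1)\le\ell\ln(1+\gamma/\ell).$$

Adding the two contributions proves (12). ∎

In particular, a single-input problem with $D=3$ loses at most the factor $\gamma$, whatever its state dimension.

The matching examples consist of delay lines. The initial policy responds wastefully to a signal leaving a line, and a VI policy expects this waste unless its horizon extends past the end of that line. A newer policy therefore accepts a signal at the entrance of a line, and an older policy then spends a large control effort against it. That effort provides the next signal.

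**Lemma 5.** Let $D\ge3$, $r=\lfloor(D-1)/2\rfloor$ and $0<\alpha\le1$. Let $G,p$ be positive integers, and put $L_g=2r(g-1)+1$ for $1\le g\le G$. Suppose that $M,N\in\mathbb R^{G\times p}$ have norm at most one, and that all diagonal and first subdiagonal entries of $MN^T$ are at least $\alpha$. If

$$\Theta:=10^{-13}\alpha^{16}\gamma/L_G\ge1,$$

then $E_{n,m}(\gamma,D)\ge\Theta^{rG}$ for $n=rG(G-1)+2G+p+2$ and $m=G+p$.

*Proof:* Set

$$\theta=\frac{\alpha^2}{24},\qquad\eta=\frac2\gamma,\qquad\kappa=\frac{\theta}{\sqrt{L_G\eta}},\qquad\lambda=\frac{\alpha\kappa\theta^2}{8}.$$

Substitution gives $\alpha^2\lambda^2/64\ge\Theta\ge1$. In particular, $\kappa\ge1/\theta$ and $L_G\eta\le\theta^4$. Below, $e_g$ is the $g$th unit vector of $\mathbb R^G$.

*The plant.* The states are $y\in\mathbb R^p$, $v\in\mathbb R^G$, scalars $w_{g,l}$ for $1\le g\le G$ and $0\le l<L_g$, and two scalars $z_1,z_2$. The inputs are $a\in\mathbb R^G$ and $b\in\mathbb R^p$. With a superscript $+$ denoting the next state,

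$$\begin{aligned}
y^+&=b+z_1N^Te_1, & v^+&=\theta My+a,\\
w_{g,L_g-1}^+&=\kappa v_g-\theta(Nb)_g, & w_{g,l-1}^+&=w_{g,l}\quad(1\le l<L_g),\\
z_1^+&=z_2, & z_2^+&=0 .
\end{aligned}$$

The utility is $|y|^2+|v|^2+\eta|w|^2+|z|^2+|a|^2+|b|^2$. The numbers of states and inputs are as stated.

*The initial policy.* With $\mathbf 1[\cdot]$ denoting an indicator, define

$$\Omega_i=\operatorname{diag}_g\big(L_g\eta+\mathbf 1[L_g>i]\big),\qquad Z_0=I+\kappa^2\Omega_0 .$$

For $Z_0$, and for the positive definite matrices $Z_i$ defined below, put

$$Y_i=I+\theta^2M^TZ_i(I+Z_i)^{-1}M .$$

Then $\Omega_i\le2I$ and $I\le Y_i\le(1+\theta^2)I$. Let $w_0=(w_{g,0})_g$. The initial policy is

$$b=0,\qquad a=-\theta(I+Z_0)^{-1}Z_0My+(I+Z_0)^{-1/2}w_0 .$$

Under this policy, completing the square gives $|a|^2+(v^+)^TZ_0v^+=y^T(Y_0-I)y+|w_0|^2$. With $\zeta=e_1^TNY_0N^Te_1\le2$, it follows that

$$V^0=y^TY_0y+v^TZ_0v+\sum_{g,l}\big((l+1)\eta+1\big)w_{g,l}^2+(1+\zeta)z_1^2+(2+\zeta)z_2^2$$

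satisfies $V^0(x)=U+V^0(x^+)$. As $V^0$ and the state penalty are positive definite, the policy is stabilizing and $V^0$ is its value function.

The weights of $w$ in $V^0$ are at most $2=\gamma\eta$. Also, $Z_0\le(1+\theta^2\gamma)I\le\gamma I$, and the remaining blocks are at most $4I\le\gamma I$. Assumption 1 therefore holds.

*The iterates.* The subspace $z=0$ is invariant under all inputs. On it, the backup separates into a problem in $(y,a)$, a problem in $(v,b)$ and a shift of $w$. By induction,

$$V^i=y^TY_iy+v^TZ_iv+\sum_{g,l}\big((l+1)\eta+\mathbf 1[l\ge i]\big)w_{g,l}^2,$$

where $Z_{i+1}=I+X_i$ and

$$v^TX_iv=\min_b\Big(b^T(I+Y_i)b+(\kappa v-\theta Nb)^T\Omega_i(\kappa v-\theta Nb)\Big).$$

These matrices satisfy

$$\tfrac12\kappa^2\Omega_i\le X_i\le\kappa^2\Omega_i. \tag{14}$$

The upper bound follows from $b=0$. The lower bound follows from

$$\kappa^2v^T\Omega_iv\le2(\kappa v-\theta Nb)^T\Omega_i(\kappa v-\theta Nb)+4\theta^2|b|^2 .$$

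Let $H_i=I+Y_i+\theta^2N^T\Omega_iN$. On $z=0$, the policy $h^i$ gives

$$v^+=\theta(I+Z_i)^{-1}My,\qquad y^+=\kappa\theta H_i^{-1}N^T\Omega_iv. \tag{15}$$

Since $2I\le H_i\le(2+3\theta^2)I$,

$$|H_i^{-1}|\le\tfrac12,\qquad |H_i^{-1}-\tfrac12I|\le\tfrac34\theta^2. \tag{16}$$

*A pair of steps.* Suppose that $z=0$ and that $\xi:=\theta My$ satisfies

$$|\xi_g|\ge\alpha|\xi|/3. \tag{17}$$

Apply $h^{L_g+1}$ and then $h^{L_g-1}$. After the first step, $(2I+X)v=\xi$ with $X=X_{L_g}$. Hence

$$|v|\le|\xi|/2,\qquad v^TXv=\xi^Tv-2|v|^2\le|\xi|^2/8 .$$

The diagonal entries of $\Omega_{L_g}$ beyond the $g$th are at least one, and the $g$th is at most $\theta^2/\kappa^2$. Thus (14) and the Cauchy–Schwarz inequality give

$$\sum_{j>g}v_j^2\le\frac{|\xi|^2}{4\kappa^2}\le\frac{\theta^2|\xi|^2}{4},\qquad |2v_g-\xi_g|=|e_g^TXv|\le\frac{\theta|\xi|}{2}.$$

The matrix $\Omega_{L_g-1}$ differs by at most $\theta^4$ in norm from the projection onto the coordinates $j\ge g$. Consequently,

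$$\big|\Omega_{L_g-1}v-\tfrac12\xi_ge_g\big|\le\Big(\frac\theta4+\frac\theta2+\frac{\theta^4}{2}\Big)|\xi|\le\theta|\xi| .$$

By (15) and (16), the value of $\xi$ after the second step is

$$\xi'=\frac{\kappa\theta^2}{4}\big(\xi_gMN^Te_g+\epsilon\big),\qquad|\epsilon|\le4\theta|\xi|\le\frac\alpha2|\xi_g|,$$

where the last inequality uses (17). The vector in parentheses has norm at most $\frac32|\xi_g|$. Its coordinates $g$ and, if $g<G$, $g+1$ have magnitude at least $\frac\alpha2|\xi_g|$. Therefore $\xi'$ satisfies (17) at these coordinates, and each of them has magnitude at least $\lambda|\xi_g|$.

*The schedule.* Start with $z_2=1$ and all other states zero, so that $V^0(x_0)\le4$. Set $i_0=i_1=0$. Since $V^0$ has no cross terms involving $z_1$, the control at time zero vanishes. At time one, $a=0$ and $b=-H_0^{-1}Y_0N^Te_1$. By (16), $|H_0^{-1}Y_0-\frac12I|\le2\theta^2$. At time two one therefore has $z=0$ and

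$$\xi=\frac\theta2\big(MN^Te_1+\epsilon\big),\qquad|\epsilon|\le4\theta^2\le\frac\alpha2 .$$

Thus (17) holds for $g=1$, and $|\xi_1|\ge\theta\alpha/4$.

For $1\le g\le G$ and $0\le j<r$, put $k=L_g+1+2j$ and set

$$i_k=L_g+1,\qquad i_{k+1}=L_g-1 .$$

These pairs fill the times $2,\dots,2rG+1$. Afterwards, let $i_k=k$. The ages within a pair are $2j$ and $2j+3\le D$, so the schedule is $D$-stale.

From one pair to the next, $g$ stays fixed or increases by one. The estimate for a pair of steps therefore applies $rG$ times, and at time $k=2rG+2$ one has $|y|\ge|\xi|/\theta\ge\alpha\lambda^{rG}/4$. Finally,

$$\frac{V^*(x_k)}{V^0(x_0)}\ge\frac{|y|^2}{4}\ge\frac{\alpha^2}{64}\lambda^{2rG}\ge\Theta^{rG}.$$

This proves the lemma. ∎

Two choices of $M$ and $N$ show that both parts of Theorem 3 are essentially sharp. The first economizes on dimensions, and the second keeps the constants uniform.

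**Theorem 4.** (a) For every integer $G\ge1$ there is $c_G>0$ such that, if $n\ge G(G+1)+3$ and $m\ge G+1$, then

$$C_{n,m}(\gamma,3)\ge E_{n,m}(\gamma,3)\ge c_G\gamma^G$$

for all sufficiently large $\gamma$.

(b) There are absolute constants $c>0$ and $\gamma_0$ such that, for $D\ge3$, $n\ge5$, $m\ge2$ and $\gamma\ge\gamma_0$,

$$\ln C_{n,m}(\gamma,D)\ge\ln E_{n,m}(\gamma,D)\ge c\big(D\ln\gamma+\ell\ln(1+\gamma/\ell)\big),$$

where $\ell=\min\{mD,\sqrt{nD}\}$.

*Proof:* For (a), apply Lemma 5 with $r=p=1$, $M=N=G^{-1/2}(1,\dots,1)^T$ and $\alpha=1/G$.

For (b), take $p=G$ and $N=I$. Let $M$ have entries $1/2$ on its diagonal and first subdiagonal, and zeros elsewhere. Then $\alpha=1/2$. With $c_1=10^{-13}2^{-16}$, Lemma 5 gives

$$\ln E_{n,m}(\gamma,D)\ge rG\ln(c_1\gamma/L_G), \tag{18}$$

provided that $c_1\gamma\ge L_G$, $m\ge2G$ and $n\ge rG(G-1)+3G+2$. Note that $D/4\le r\le D/2$, and set $\gamma_0=c_1^{-2}$. The choice $G=1$ yields

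$$\ln E_{n,m}(\gamma,D)\ge\tfrac18D\ln\gamma. \tag{19}$$

Put $\ell'=\min\{\ell,c_1^2\gamma\}\ge1$. It is shown next that

$$\ln E_{n,m}(\gamma,D)\ge\tfrac1{32}\,\ell'\ln(\gamma/\ell'). \tag{20}$$

If $\ell'<2D$, this follows from (19). Otherwise, take $G=\lfloor\ell'/(2D)\rfloor\ge1$. Then

$$m\ge2G,\qquad n\ge4DG^2\ge rG(G-1)+3G+2,\qquad L_G\le\ell',\qquad rG\ge\ell'/16 .$$

Since $c_1\gamma/\ell'\ge\sqrt{\gamma/\ell'}$, inequality (18) gives (20).

If $\ell'=\ell$, then $\ln(\gamma/\ell')\ge\frac12\ln(1+\gamma/\ell)$. If $\ell'=c_1^2\gamma$, then $\ell'\ln(\gamma/\ell')\ge c_1^2\gamma\ge c_1^2\,\ell\ln(1+\gamma/\ell)$. In either case, averaging (19) and (20) proves (b). ∎

Fix $n\ge5$ and $m\ge2$, and let $G$ be the largest integer allowed in part (a). Either $G=m-1$, or $n\le(G+1)(G+2)+2\le(G+2)^2$. Hence, for $D=3$, the lower and upper growth exponents of $C_{n,m}$ and $E_{n,m}$ in $\gamma$ lie between $\min\{m,\sqrt n\}-2$ and $\min\{m,\sqrt n\}$. For smaller $n$ or $m$ the lower estimate is trivial, since both quantities are at least one. For fixed $D\ge3$, Theorems 3 and 4 also show that a loss exponential in $\gamma$ occurs exactly when $n$ is at least of order $\gamma^2$ and $m$ is at least of order $\gamma$.

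## VI. Conclusions

Under a global bound $V^0\le\gamma Q$, the cost guarantee of exact stabilizing VI extends to precisely those schedules in which the policy index never falls by two or more. An implementation can enforce this by numbering the policies and rejecting such a fall. Without that safeguard, an age of three iterations already permits a cost exponential in $\gamma$ for planar nonlinear systems. For LQ problems the same age permits a polynomial loss, whose exponent is $\min\{m,\sqrt n\}$ to within two.

These are worst-case results over both the plant and the schedule. The Lipschitz constants of the nonlinear examples are not uniformly bounded, and the constants in the LQ lower bounds are very small and have not been optimized. Random delays, and the interaction of stale policies with approximation errors, are not covered.
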